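# EXACT BLOCK ORDERS IN SEMIDEFINITE DESCRIPTIONS OF HOMOGENEOUS CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua used $T$-algebras to show that a homogeneous cone of dimension $n$ is a slice of a real positive definite cone of order at most $n$. We replace this bound by exact values. For every homogeneous cone, we determine all finite products of real, complex, and quaternionic positive definite cones of which it is a slice. When auxiliary variables and any finite number of blocks are allowed, we express the least block order that describes its closure through ranks of the multiplication in the $T$-algebra. This second order never exceeds $n/3+1$, and over the reals it is unbounded already for cones of rank three.

**Key words.** homogeneous cones, $T$-algebras, linear matrix inequalities, semidefinite extension degree

**AMS subject classifications.** 90C22, 90C25

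**1. Introduction.** The cost of solving a semidefinite program depends heavily on the orders of its matrix blocks. Once a cone is known to have a semidefinite description, it is therefore natural to ask how small the blocks can be.

An open convex cone $K\subset\mathbb R^n$ containing no line is *homogeneous* if its linear automorphisms act transitively on it. We call $K$ a *slice* of a cone $C$ if $K=M^{-1}(C)$ for a linear map $M$, which is then injective. Using the $T$-algebras of Vinberg [17], Chua [4] proved that every homogeneous cone is a slice of a real positive definite cone of order $m\le n$; see also Faybusovich [7] and Ishi [10]. Yamasaki and Nomura [18] assembled $K$ from subcones attached to the sources of an oriented graph, and realized each subcone by real matrices of minimal size.

We find the optimal orders for $K$ itself. Let $\mathbb F$ be $\mathbb R$, $\mathbb C$, or the quaternions $\mathbb H$. Write $\mathbb S^m(\mathbb F)$ for the Hermitian matrices of order $m$ and $\mathbb S^m_{++}(\mathbb F)$ for the positive definite ones. We attach an explicit integer $d_i(\mathbb F)$ to each source $i$ and prove that

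$$K\text{ is a slice of }\mathbb S^m_{++}(\mathbb F)\iff m\ge\sum_i d_i(\mathbb F).$$

No compatibility between $M$ and the automorphisms of $K$ is assumed, and the criterion extends to products of such cones. Over $\mathbb R$, it shows that the construction of [4], with its best index set, is optimal.

Lower bounds for arbitrary $M$ were known in special cases. Improving on Kummer [11], Li and Shu [12] settled the Euclidean ball by counting dimensions of extreme points. For a homogeneous cone their count gives $\max_i d_i(\mathbb R)$, which suffices when there is one source and $\mathbb F=\mathbb R$. Gouveia, Ito, and Lourenço [8] noted that the Vinberg cone, which has two sources, is not a real slice of order three.

Blocks can shrink if auxiliary variables are allowed. Let $\operatorname{sxd}_{\mathbb F}(K)$ be the least $m\ge1$ for which

$$\operatorname{cl}K=\{a:\ \text{there is a real vector }y\text{ with }M^\nu(a,y)\succeq0\text{ for }\nu=1,\dots,N\},\tag{1.1}$$

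where $N$ is arbitrary and each $M^\nu$ is an affine map into the Hermitian matrices over $\mathbb F$ of some order at most $m$. For $\mathbb F=\mathbb R$ this is the *semidefinite extension degree* of Averkov [1]. Extending Fawzi [5], he showed that it equals $r$ for the real semidefinite cone of order $r$. The obstruction used there is limited by the length of chains of faces [14], so for a homogeneous cone it cannot certify more than the rank.

Our second theorem gives $\operatorname{sxd}_{\mathbb F}(K)$ for every homogeneous cone, as the value of a rank minimization inside the $T$-algebra. It yields

$$\operatorname{sxd}_{\mathbb F}(K)\le n/3+1,$$

and over $\mathbb R$ equality occurs for $n=6,9,15,27$. It also yields cones of rank three with arbitrarily large degree. In this second setting we do not minimize the number of blocks.

Section 2 collects what we need about $T$-algebras. Sections 3 and 4 introduce the two invariants and the constructions behind them. The main theorems are proved in the last section.

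**2. *T*-algebras and sources.** Consider a finite-dimensional real algebra $\mathcal A=\bigoplus_{i,j=1}^r\mathcal A_{ij}$, possibly nonassociative, with $\mathcal A_{ij}\mathcal A_{jk}\subset\mathcal A_{ik}$ and $\mathcal A_{ij}\mathcal A_{lk}=0$ for $j\ne l$. Suppose that it has a linear involution $^*$ that reverses products and carries $\mathcal A_{ij}$ onto $\mathcal A_{ji}$. Write $a_{ij}$ for the components of $a$, and put

$$n_{ij}:=\dim\mathcal A_{ij},\qquad \mathcal T:=\sum_{i\le j}\mathcal A_{ij},\qquad \mathcal H:=\{a:a=a^*\}.$$

It is a *$T$-algebra of rank $r$* if the following axioms hold.

- (I) $\mathcal A_{ii}=\mathbb Re_i$ with $e_i^2=e_i\ne0$. We write $a_{ii}=\rho_i(a)e_i$ and $\operatorname{tr}a:=\sum_i\rho_i(a)$.
- (II) $e:=\sum_ie_i$ is a unit.
- (III) $\operatorname{tr}ab=\operatorname{tr}ba$.
- (IV) $\operatorname{tr}a(bc)=\operatorname{tr}(ab)c$.
- (V) $\operatorname{tr}a^*a>0$ for $a\ne0$.
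- (VI) $\mathcal T$ is associative.
- (VII) $s(uu^*)=(su)u^*$ for $s,u\in\mathcal T$.

The spaces $\mathcal A_{ij}$ are orthogonal for the inner product $\langle a,b\rangle:=\operatorname{tr}a^*b$, the involution is an isometry, and

$$\langle ab,c\rangle=\langle b,a^*c\rangle=\langle a,cb^*\rangle.\tag{2.1}$$

By Vinberg's theorem [17], the homogeneous cones are, up to linear isomorphism, exactly the cones

$$K=\{tt^*:t\in\mathcal T,\ \rho_i(t)>0\text{ for all }i\}\subset\mathcal H.$$

From now on we fix $\mathcal A$ and this cone, whose dimension is $n=\sum_{i\le j}n_{ij}$.

PROPOSITION 2.1. *The following identities hold.*

(i) $\langle s^*s,uu^*\rangle=|su|^2$ *for $s,u\in\mathcal T$.*

(ii) $|xy|=|x||y|$ *for $x\in\mathcal A_{ij}$, $y\in\mathcal A_{jk}$, and $i\le j\le k$.*

(iii) *If $i<j<l<k$, $x\in\mathcal A_{ij}$, $y\in\mathcal A_{jk}$, $x'\in\mathcal A_{il}$, and $y'\in\mathcal A_{lk}$, then*

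$$\langle xy,x'y'\rangle=\sum_\zeta\langle x\zeta,x'\rangle\langle y,\zeta y'\rangle,$$

*where $\zeta$ runs over an orthonormal basis of $\mathcal A_{jl}$.*

*Proof.* By (2.1) and (VII), $\langle s^*s,uu^*\rangle=\langle s,(su)u^*\rangle=|su|^2$. Part (ii) follows because $x^*x=|x|^2e_j$ and $yy^*=|y|^2e_j$. For (iii), apply (i) to $s=x+x'$ and $u=y+y'$, and cancel terms using (ii). This leaves $\langle xy,x'y'\rangle=\langle x^*x',yy'^*\rangle$. Now expand in the basis and use (2.1). □

An index $i$ is a *source* if $n_{ji}=0$ for all $j<i$. Let $I$ be the set of sources. For $i\in I$, put

$$\mathcal W_i:=\sum_{k>i}\mathcal A_{ki},\qquad \mathcal V_i:=\mathcal Ae_i=\mathbb Re_i\oplus\mathcal W_i.$$

Each $a\in\mathcal H$ acts on $\mathcal V_i$ by the self-adjoint operator $L^i_a:v\mapsto av$. By Proposition 2.1(ii) and induction, every index $j$ has a source $i\le j$ with $n_{ij}\neq0$. This is the condition that [4] imposes on an index set, so its main theorem takes the following form.

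THEOREM 2.2 (Chua [4, Theorem 4.2]). *An element $a\in\mathcal H$ lies in $K$ if and only if $L^i_a\succ0$ for every $i\in I$.*

Consequently,

$$\begin{aligned}\operatorname{cl}K&=\{uu^*:u\in\mathcal T\}\\&=\{a\in\mathcal H:\langle s^*s,a\rangle\ge0\text{ for all }s\in\mathcal T\}\\&=\{a\in\mathcal H:L^i_a\succeq0\text{ for all }i\in I\}.\end{aligned}\tag{2.2}$$

Indeed, the first set is closed because $|u|^2=\operatorname{tr}uu^*$, and it contains $K$. It lies in the second set by Proposition 2.1(i). The second lies in the third because $\langle av,v\rangle=\langle a,vv^*\rangle$. The third lies in $\operatorname{cl}K$ because $L^i_e$ is the identity.

EXAMPLE 2.3 (star cones). *Let $r=p+1$ and $n_{ir}=q\ge1$ for $i\le p$, with all other spaces above the diagonal zero. The sources are $1,\dots,p$, and*

$$K=\{(\alpha_1,\dots,\alpha_p,\gamma,w_1,\dots,w_p):\ w_i\in\mathbb R^q,\ \gamma>0,\ \alpha_i\gamma>|w_i|^2\}.$$

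*This is a second-order cone when $p=1$, and the Vinberg cone when $(p,q)=(2,1)$.*

EXAMPLE 2.4 (composition cones). *A composition is a bilinear map $\mathbb R^p\times\mathbb R^q\to\mathbb R^c$, with $p,q\ge1$, such that $|xy|=|x||y|$. Every composition is the multiplication $\mathcal A_{12}\times\mathcal A_{23}\to\mathcal A_{13}$ of a $T$-algebra of rank three: the other products are dictated by (2.1), and (VII) reduces to the norm identity. For $p=q$ and $c=q^2$, we obtain the tensor cone from $xy=x\otimes y$, and the Lagrange cone from*

$$xy=\big(\langle x,y\rangle,\ (x_ky_l-x_ly_k)_{k<l},\ 0,\dots,0\big).$$

**3. *T*-algebras and Hermitian matrices.** Fix a source $i$, and let $\mathcal H_i:=\{b\in\mathcal H:be_i=0\}$. Each $b\in\mathcal H_i$ acts on $\mathcal W_i$ by the self-adjoint operator $R_b:y\mapsto by$. Every $a\in\mathcal H$ has a unique decomposition

$$a=b+w+w^*+\alpha e_i\quad(b\in\mathcal H_i,\ w\in\mathcal W_i),\qquad\text{and}\qquad L^i_a=\begin{bmatrix}\alpha&w^T\\ w&R_b\end{bmatrix}.\tag{3.1}$$

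If $j$ is another source, then $\mathcal A_{ij}=0$, and therefore

$$(w+w^*+\alpha e_i)\mathcal V_j=0.\tag{3.2}$$

Since the $R_b$ are self-adjoint, $\mathcal W_i$ is an orthogonal sum of irreducible invariant subspaces. Let $U$ run over the isomorphism types that occur, and let $\mu_U$ be the multiplicity of $U$. By the theorems of Schur and Frobenius, the operators on $U$ commuting with all $R_b$ form an algebra $D_U$ isomorphic to $\mathbb R$, $\mathbb C$, or $\mathbb H$.

Put $\delta_U:=\dim_{\mathbb R}D_U$ and $f:=\dim_{\mathbb R}\mathbb F$. Let $\mu_U(\mathbb F)$ be the least integer $\mu\ge\mu_U$ such that $f$ divides $\mu\delta_U$. Our first invariant is

$$d_i(\mathbb F):=1+\frac1f\sum_U\mu_U(\mathbb F)\dim U.$$

In particular, $d_i(\mathbb R)=\sum_{k\ge i}n_{ki}$.

We regard $\mathbb F^p$ as a right vector space with real inner product $\operatorname{Re}\xi^\dagger\eta$, where $\dagger$ denotes the conjugate transpose. An *extension of order $p$* consists of a real-linear map $\Phi:\mathcal H_i\to\mathbb S^p(\mathbb F)$ and an injective real-linear map $\iota:\mathcal W_i\to\mathbb F^p$ such that $\Phi(b)\iota=\iota R_b$ for all $b$.

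PROPOSITION 3.1. *Every extension has order at least $d_i(\mathbb F)-1$. Moreover, there is a linear map $M_i:\mathcal H\to\mathbb S^{d_i(\mathbb F)}(\mathbb F)$ such that $M_i(a)\succ0$ if and only if $L^i_a\succ0$.*

*Proof.* In an extension, $\mathbb F^p$ is a direct sum of irreducible real subspaces for the operators $\Phi(b)$, and $U$ occurs with some multiplicity $\mu\ge\mu_U$. The real-linear intertwining maps $U\to\mathbb F^p$ form a space of real dimension $\mu\delta_U$. This is also a right $\mathbb F$-vector space, so $\mu\ge\mu_U(\mathbb F)$. Hence $fp\ge\sum_U\mu_U(\mathbb F)\dim U$, which is the first claim.

Next, embed $\mathcal W_i$ isometrically in $\mathcal W':=\bigoplus_UU^{\mu_U(\mathbb F)}$ by adding copies of its summands. The self-adjoint elements of $D_U$ are real scalars, by irreducibility. So the commutant of $U^\mu$ is the algebra of $\mu$-by-$\mu$ matrices over $D_U$, with the conjugate transpose as adjoint.

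When $f$ divides $\mu\delta_U$, this algebra contains a unital copy of $\mathbb F$ on which the adjoint is conjugation. If $f\le\delta_U$, take scalar matrices. Otherwise, repeat along the diagonal the standard representation of $\mathbb F$ by matrices of order $f/\delta_U$ over $D_U$. Thus $\mathcal W'$ can be identified isometrically with $\mathbb F^p$, where $p=d_i(\mathbb F)-1$, so that each $b$ acts by a Hermitian matrix $\Phi(b)$.

This gives an extension in which $\iota$ is isometric, and $\Phi(b)\succ0$ exactly when $R_b\succ0$. In the notation of (3.1), define

$$M_i(a):=\begin{bmatrix}\alpha&(\iota w)^\dagger\\ \iota w&\Phi(b)\end{bmatrix}.$$

If $R_b\succ0$, the real number $(\iota w)^\dagger\Phi(b)^{-1}\iota w$ equals $\langle w,R_b^{-1}w\rangle$. So $M_i(a)$ and $L^i_a$ have the same Schur complement. □

EXAMPLE 3.2 (star and tensor cones (cont'd)). *For a star cone the operators $R_b$ are scalar, so $d_i(\mathbb F)=1+\lceil q/f\rceil$. For the tensor cone the only source is $1$, and $\mathcal W_1$ consists of $q$ copies of $U=\mathbb R\oplus\mathbb R^q$, with $D_U=\mathbb R$. So $d_1(\mathbb F)=1+(q+1)\lceil q/f\rceil$.*

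**4. *T*-algebras and frames.** Let $i<k$ and $n_{ik}\ne0$. An *$\mathbb F$-frame* of $\mathcal A_{ik}$ is a finite family $\Lambda$ of nonzero real-linear maps $\lambda:\mathcal A_{ik}\to\mathbb F$ such that

$$\sum_{\lambda\in\Lambda}|\lambda(z)|^2=|z|^2\quad\text{for all }z\in\mathcal A_{ik}.$$

For $i<j<k$, let $\operatorname{rk}_j\lambda$ be the rank over $\mathbb F$ of the matrix $(\lambda(x_py_q))_{p,q}$, where $(x_p)$ and $(y_q)$ are real bases of $\mathcal A_{ij}$ and $\mathcal A_{jk}$. Our second invariant is

$$\beta(\mathbb F):=2+\max_{i<k,\ n_{ik}\ne0}\ \min_\Lambda\ \max_{\lambda\in\Lambda}\ \sum_{i<j<k}\operatorname{rk}_j\lambda.$$

If there is no such pair $(i,k)$, then $K$ is an orthant and we set $\beta(\mathbb F):=1$. A real frame is an $\mathbb F$-frame with the same ranks, so $\beta(\mathbb F)\le\beta(\mathbb R)$.

A *chain* from $i$ to $k$ is a sequence $i=j_0<\dots<j_{\ell+1}=k$, where $\ell\ge0$, with all $n_{j_tj_{t+1}}\ne0$. Its *weight* is

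$$\sum_{t=1}^\ell b_t,\qquad b_t:=\min\{n_{j_{t-1}j_t},\,n_{j_tj_{t+1}}\}.$$

PROPOSITION 4.1. *The space $\mathcal A_{ik}$ has a real frame such that, for each member $\lambda$, the sum $\sum_j\operatorname{rk}_j\lambda$ is at most the weight of some chain from $i$ to $k$.*

*Proof.* For $p<q$, let $\mathcal P_{pq}$ be the orthogonal complement in $\mathcal A_{pq}$ of all the products $\mathcal A_{pl}\mathcal A_{lq}$ with $p<l<q$. For a chain $C=(j_0,\dots,j_{\ell+1})$, write $\mathcal P_t:=\mathcal P_{j_tj_{t+1}}$. Let $\mathcal Z_C$ be the image of the multiplication map

$$\pi:\mathcal P_0\otimes\dots\otimes\mathcal P_\ell\to\mathcal A_{ik}.$$

By (VI) and induction on $k-i$, the spaces $\mathcal Z_C$ span $\mathcal A_{ik}$.

We claim that they are mutually orthogonal. Suppose that $l$ belongs to $C$ but not to $C'$, and let $p<l<q$ be consecutive members of $C'$. Then $\mathcal Z_{C'}$ is spanned by certain products $xzy$ with $x\in\mathcal A_{ip}$, $z\in\mathcal P_{pq}$, and $y\in\mathcal A_{qk}$. We have $xz\perp\mathcal A_{il}\mathcal A_{lq}$. This holds by definition if $p=i$, and otherwise by Proposition 2.1(iii), since every factor $\langle z,\zeta y'\rangle$ vanishes. If $q<k$, the same identity for $i<l<q<k$ gives

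$$\langle x'y',(xz)y\rangle=\sum_\zeta\langle x'\zeta,xz\rangle\langle y',\zeta y\rangle=0\qquad(x'\in\mathcal A_{il},\ y'\in\mathcal A_{lk}).$$

So $\mathcal Z_{C'}$ is always orthogonal to $\mathcal A_{il}\mathcal A_{lk}$, whose span contains $\mathcal Z_C$. This proves the claim.

Fix $C$ and put $G:=\pi^T\pi$. For $1\le t\le\ell$, let $G_t\succeq0$ be the corresponding operator for the multiplication map on $\mathcal P_{t-1}\otimes\mathcal P_t$, extended by the identity on the other factors. We show that

$$G=G_1\cdots G_\ell.\tag{4.1}$$

This is clear for $\ell\le1$. For $\ell\ge2$, take $x_t,x'_t\in\mathcal P_t$, and put $x=x_0\cdots x_{\ell-2}$ and $x'=x_0'\cdots x'_{\ell-2}$. Proposition 2.1(iii) gives

$$\langle x(x_{\ell-1}x_\ell),(x'x'_{\ell-1})x'_\ell\rangle=\sum_\zeta\langle x\zeta,x'x'_{\ell-1}\rangle\langle x_{\ell-1}x_\ell,\zeta x'_\ell\rangle.$$

By the claim, the first factor vanishes when $\zeta\perp\mathcal P_{\ell-1}$, so we may sum over an orthonormal basis of $\mathcal P_{\ell-1}$. The identity then reads $G=(G'\otimes\mathrm{id})G_\ell$, where $G'$ belongs to the chain $(j_0,\dots,j_\ell)$. Induction gives (4.1).

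Applied to four consecutive indices, (4.1) shows that $G_tG_{t+1}$ is symmetric. Nonconsecutive $G_t$ act on disjoint factors. Hence all the $G_t$ commute, and $G^{1/2}=\prod_tG_t^{1/2}$.

Let $\varepsilon$ run over an orthonormal basis of product tensors. Since $G^{1/2}$ and $\pi^T$ have the same range, there are $z_\varepsilon\in\mathcal Z_C$ with $\pi^Tz_\varepsilon=G^{1/2}\varepsilon$. For every tensor $\theta$,

$$\sum_\varepsilon\langle z_\varepsilon,\pi\theta\rangle^2=|G^{1/2}\theta|^2=|\pi\theta|^2.$$

So the nonzero functionals $\lambda=\langle z_\varepsilon,\cdot\rangle$, collected over all $C$, form a frame of $\mathcal A_{ik}$.

To bound $\operatorname{rk}_j\lambda$, decompose $\mathcal A_{ij}$ and $\mathcal A_{jk}$ according to chains. Only two chains whose concatenation is $C$ can contribute. Thus $\operatorname{rk}_j\lambda=0$ for $j\notin C$. For $j=j_t$, it is the rank of $G^{1/2}\varepsilon$, viewed as a matrix between $\mathcal P_0\otimes\dots\otimes\mathcal P_{t-1}$ and $\mathcal P_t\otimes\dots\otimes\mathcal P_\ell$. The tensor $G_t^{1/2}\varepsilon$ has rank at most $b_t$. Every other factor of $G^{1/2}$ acts on one side only, and so cannot increase the rank. □

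EXAMPLE 4.2 (composition cones (cont'd)). *For the tensor cone, the coordinate functionals give $\beta(\mathbb R)=3$. For the Lagrange cone, some member of any real frame of $\mathcal A_{13}$ is nonzero at $(1,0,\dots,0)$. Its matrix is a nonzero multiple of the identity plus a skew-symmetric matrix, and is therefore invertible. Hence $\beta(\mathbb R)=q+2$.*

**5. Homogeneous cones and optimal block orders.** We shall repeatedly use the following fact about Hermitian matrices:

$$P\pm B\succeq0\implies\ker P\subset\ker B.\tag{5.1}$$

Indeed, $P\xi=0$ forces $\xi^\dagger B\xi=0$, and then $(P+B)\xi=0$.

We begin with slices.

THEOREM 5.1. *Let $\mathbb F_1,\dots,\mathbb F_N\in\{\mathbb R,\mathbb C,\mathbb H\}$. The homogeneous cone $K$ is a slice of $\prod_{\nu=1}^N\mathbb S^{m_\nu}_{++}(\mathbb F_\nu)$ if and only if its sources can be partitioned into possibly empty sets $I_1,\dots,I_N$ such that*

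$$\sum_{i\in I_\nu}d_i(\mathbb F_\nu)\le m_\nu\quad\text{for every }\nu.$$

*In particular, the least order of a single block over $\mathbb F$ is $\sum_{i\in I}d_i(\mathbb F)$.*

*Proof.* Given a partition, place the matrices $M_i(a)$ of Proposition 3.1, for $i\in I_\nu$, along the diagonal of the $\nu$th block. Fill the remaining diagonal entries with $\operatorname{tr}a$, which is positive on $K$. By Theorem 2.2, this describes $K$.

Conversely, let linear maps $M^1,\dots,M^N$ describe $K$. Fix a source $i$ and put $c:=e-e_i$. For $b\in\mathcal H_i$ and $x\in\mathcal W_i$, define

$$b[x]:=b-R_bx-(R_bx)^*+\langle x,R_bx\rangle e_i.$$

By (3.1), the quadratic form of $L^i_{b[x]}$ at $\tau e_i+y$ is $\langle y-\tau x,R_b(y-\tau x)\rangle$. By (3.2), $L^j_{b[x]}=L^j_b$ for the other sources $j$. Both $R_c$ and $L^j_c$ are identity operators. Therefore

$$c[x]\in\operatorname{cl}K\setminus K,\qquad c[x]+e_i\in K,\qquad c[x]\pm\epsilon\, b[x]\in\operatorname{cl}K\ \text{ for small }\epsilon>0.\tag{5.2}$$

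So for each $x$, at least one matrix $M^\nu(c[x])$ is singular. These matrices depend polynomially on $x$, and their ranks are constant on a dense open set. Hence there are an index $\nu(i)$, a nonempty open set $\Omega_i\subset\mathcal W_i$, and a smooth, nowhere zero function $\xi_i$ on $\Omega_i$ with $\xi_i(x)\in\ker M^{\nu(i)}(c[x])$. By (5.1) and (5.2),

$$M^{\nu(i)}(b[x])\,\xi_i(x)=0\qquad(b\in\mathcal H_i,\ x\in\Omega_i).\tag{5.3}$$

Put $I_\nu:=\{i:\nu(i)=\nu\}$. Fix $\nu$, and write $M=M^\nu$ and $\mathbb F=\mathbb F_\nu$. For $i\in I_\nu$, let $E_i$ be the $\mathbb F$-span of $\xi_i(\Omega_i)$. It suffices to show that the $E_i$ are independent and that $\dim_{\mathbb F}E_i\ge d_i(\mathbb F)$.

Let $i,j\in I_\nu$ be distinct, and let $x\in\Omega_i$ and $y\in\Omega_j$. Split $e=c[x]+a$, where $a=x+x^*+(1-|x|^2)e_i$. By (3.2), $a$ annihilates $\mathcal V_j$. Thus $a\in\mathcal H_j$, and $a[y]=a$ in the notation belonging to $j$. Applying (5.3) to both sources gives

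$$\xi_i(x)^\dagger M(e)\xi_j(y)=\big(M(c[x])\xi_i(x)\big)^\dagger\xi_j(y)+\xi_i(x)^\dagger M(a)\xi_j(y)=0.$$

Since $M(e)\succ0$, the spaces $E_i$ are independent.

Now fix $i\in I_\nu$, write $\xi=\xi_i$, and replace $M$ by its compression to $E_i$. This preserves (5.3) and positive definiteness on $K$. Put $\theta_x(w):=w+w^*-2\langle x,w\rangle e_i$. The derivative of $x\mapsto b[x]$ in a direction $y\in\mathcal W_i$ is $-\theta_x(R_by)$. Writing $\xi_y$ for the derivative of $\xi$ in that direction, we obtain from (5.3)

$$M(b[x])\,\xi_y=M(\theta_x(R_by))\,\xi.\tag{5.4}$$

With $P:=M(c[x])$, the case $b=c$ reads $P\xi_y=M(\theta_x(y))\xi$. Since $P\xi=0$, it follows that $\xi^\dagger M(\theta_x(y))\xi=0$ throughout $\Omega_i$. Differentiating this in the direction $y$ gives

$$\xi_y^\dagger P\xi_y=|y|^2\,\xi^\dagger M(e_i)\xi=|y|^2\,\xi^\dagger M(c[x]+e_i)\xi>0\qquad(y\ne0).\tag{5.5}$$

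Fix $x$, and factor $P=S^\dagger S$, where $S$ has full row rank $p\le\dim_{\mathbb F}E_i-1$. By (5.1) and (5.2), $M(b[x])=S^\dagger\Phi(b)S$ for a linear map $\Phi:\mathcal H_i\to\mathbb S^p(\mathbb F)$. The real-linear map $\iota:y\mapsto S\xi_y$ is injective by (5.5). By (5.4),

$$S^\dagger\Phi(b)\iota y=P\xi_{R_by}=S^\dagger\iota R_by.$$

As $S^\dagger$ is injective, $(\Phi,\iota)$ is an extension of order $p$. Proposition 3.1 gives $\dim_{\mathbb F}E_i\ge p+1\ge d_i(\mathbb F)$. □

For example, the least order for a star cone is $p(1+\lceil q/f\rceil)$. Over $\mathbb R$ this equals $n-1$, whereas the dimension count of [12] gives $q+1$.

We turn to auxiliary variables. The next proof uses the passage between lifts and factorizations due to Gouveia, Parrilo, and Thomas [9], in the sum-of-squares form developed by Scheiderer [15]. Expanding semialgebraic squares at a generic point follows Fawzi [6]. Bounding a matrix size by the rank of second derivatives is in the spirit of Mignon and Ressayre [13].

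THEOREM 5.2. *For every homogeneous cone $K$ and every $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$,*

$$\operatorname{sxd}_{\mathbb F}(K)=\beta(\mathbb F).$$

*Proof.* For the upper bound, choose an optimal frame of each nonzero $\mathcal A_{ik}$ with $i<k$. For a member $\lambda$ and $s,u\in\mathcal T$,

$$\lambda((su)_{ik})=\rho_i(s)\lambda(u_{ik})+\lambda(s_{ik})\rho_k(u)+\sum_{i<j<k}\lambda(s_{ij}u_{jk}).$$

By rank factorization, this is a product $Q(s)P(u)$ of a row and a column over $\mathbb F$ of length at most $\beta(\mathbb F)$. The diagonal terms $\rho_i(su)=\rho_i(s)\rho_i(u)$ are such products of length one. Numbering all these products by $\nu$, we obtain

$$\langle s^*s,uu^*\rangle=|su|^2=\sum_\nu|Q_\nu(s)P_\nu(u)|^2.$$

Consider the set of $a\in\mathcal H$ for which there are $X_\nu\succeq0$ with

$$\langle s^*s,a\rangle=\sum_\nu Q_\nu(s)X_\nu Q_\nu(s)^\dagger\quad\text{for all }s\in\mathcal T.$$

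It contains each $uu^*$, as we see by taking $X_\nu=P_\nu(u)P_\nu(u)^\dagger$. Its elements satisfy $\langle s^*s,a\rangle\ge0$. By (2.2), it equals $\operatorname{cl}K$. The displayed condition amounts to finitely many linear equations, each of which is a pair of blocks of order one. Hence $\operatorname{sxd}_{\mathbb F}(K)\le\beta(\mathbb F)$.

For the lower bound, take a description (1.1) with blocks of order at most $m$. Restrict it to the affine hull of its feasible set, and compress each block to its range at a relative interior point. By (5.1), the feasible set is unchanged, and the system is now strictly feasible.

For $s\in\mathcal T$, the function $\langle s^*s,a\rangle$ has minimum zero on the feasible set. Conic duality [2] gives matrices $Y^\nu(s)\succeq0$ such that

$$\langle s^*s,a\rangle=\sum_\nu\operatorname{Re}\operatorname{trace}\big(Y^\nu(s)M^\nu(a,y)\big)$$

for all feasible $(a,y)$. For $u\in\mathcal T$, choose a feasible point $(uu^*,y)$ and put $X^\nu(u):=M^\nu(uu^*,y)$. A semialgebraic family of nonempty sets has a semialgebraic selection [3], so we may take $X^\nu$ and $Y^\nu$ semialgebraic. By Proposition 2.1(i),

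$$|su|^2=\sum_\nu\big\|Y^\nu(s)^{1/2}X^\nu(u)^{1/2}\big\|_F^2.$$

Fix $i<k$ with $n_{ik}\ne0$; if there is no such pair, there is nothing to prove. Take $s=e_i+x+z$ and $u=e_k+y+w$, where

$$x\in\sum_{i<j<k}\mathcal A_{ij},\qquad y\in\sum_{i<j<k}\mathcal A_{jk},\qquad z,w\in\mathcal A_{ik}.$$

Expanding the Frobenius norms entry by entry gives a finite sum

$$|z+w+xy|^2=\sum_{(Q,P)}|Q(x,z)P(y,w)|^2,\tag{5.6}$$

with semialgebraic rows $Q$ and columns $P$ of length at most $m$.

A semialgebraic function on a Euclidean space is smooth on a dense open set [3]. The set $\{z+w+xy=0\}$ is parametrized freely both by $(x,z,y)$ and by $(y,w,x)$. So it contains a point $(x_0,z_0,y_0,w_0)$ near which all $Q$ and $P$ are smooth. The substitutions

$$(x,z)\mapsto(x_0+x,\ z_0+z-xy_0),\qquad(y,w)\mapsto(y_0+y,\ w_0+w-x_0y)$$

leave $z+w+xy$ unchanged. We may therefore assume that this point is the origin.

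Consider one pair $(Q,P)$. Write $Q_0,P_0$ for its values at the origin, and $Q_x,Q_z,P_y,P_w$ for its directional derivatives there. Define $\lambda(z):=Q_zP_0$. By (5.6), the product $QP$ vanishes whenever $z+w+xy=0$. In particular,

$$Q(x,0)P(0,0)=Q(0,0)P(y,0)=Q(0,z)P(0,-z)=Q(x,0)P(y,-xy)=0.$$

Differentiate the first three expressions once, and the last one in both $x$ and $y$. This gives

$$Q_0P_0=Q_xP_0=Q_0P_y=0,\qquad Q_0P_w=\lambda(w),\qquad Q_xP_y=\lambda(xy).$$

Suppose that $\lambda\ne0$, and choose $z=w$ with $\lambda(z)\ne0$. Letting $x_p$ and $y_q$ run over bases of their spaces, we obtain

$$\begin{bmatrix}Q_0\\ (Q_{x_p})_p\\ Q_z\end{bmatrix}\begin{bmatrix}P_w&(P_{y_q})_q&P_0\end{bmatrix}=\begin{bmatrix}\lambda(z)&0&0\\ *&(\lambda(x_py_q))_{p,q}&0\\ *&*&\lambda(z)\end{bmatrix}.$$

The left side has rank at most $m$. The right side is block triangular, so its rank is at least $2+\sum_j\operatorname{rk}_j\lambda$.

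Finally, set $x=y=w=0$ in (5.6) and compare the terms of second order in $z$. We get $\sum|\lambda(z)|^2=|z|^2$, so the nonzero maps $\lambda$ form an $\mathbb F$-frame of $\mathcal A_{ik}$. Since $(i,k)$ was arbitrary, $m\ge\beta(\mathbb F)$. □

By Example 4.2, the tensor and Lagrange cones have real degrees $3$ and $q+2$, although both have rank three and the same dimensions $n_{ij}$.

Recall that a set is second-order cone representable exactly when its real degree is at most two [15, Example 1.5].

COROLLARY 5.3. *The closure of $K$ is second-order cone representable if and only if there are no $i<j<k$ with $n_{ij}n_{jk}\ne0$.*

*Proof.* Without such a triple, every $\operatorname{rk}_j\lambda$ is zero. With one, Proposition 2.1(ii) gives a nonzero product $xy\in\mathcal A_{ik}$. Some member of each frame is nonzero on it, so $\beta(\mathbb R)\ge3$. □

COROLLARY 5.4. *Every homogeneous cone of dimension $n$ satisfies*

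$$\operatorname{sxd}_{\mathbb F}(K)\le\operatorname{sxd}_{\mathbb R}(K)\le n/3+1.$$

*For $n=6,9,15,27$, there is a homogeneous cone attaining the second bound.*

*Proof.* We may assume that $K$ is not an orthant, so that $n\ge3$. By Theorem 5.2 and Proposition 4.1, it suffices to show that the weight $B$ of any chain satisfies $3B+3\le n$. This is clear if $\ell=0$, so let $\ell\ge1$.

By Proposition 2.1(ii), multiplication by nonzero elements along the chain is injective. Hence

$$n_{j_pj_q}\ge b_t\quad\text{whenever }p\le t\le q\text{ and }p<q.\tag{5.7}$$

To each $t\in\{1,\dots,\ell\}$ assign three pairs $(p,q)$. The first two are $(0,t)$ and $(t,\ell+1)$. The third is $(t,t+1)$ if $t<\ell$, and $(0,\ell+1)$ if $t=\ell$. All these pairs are distinct. Counting the diagonal spaces as well, we get $n\ge3B+\ell+2\ge3B+3$.

For the last claim, consider a composition $\mathbb R^q\times\mathbb R^q\to\mathbb R^c$ and a real frame of $\mathbb R^c$. In orthonormal bases, the matrix of $(x,y)\mapsto\lambda(xy)$ has operator norm at most $|\lambda|$. The squared Frobenius norms of these matrices sum to $q^2$, while $\sum|\lambda|^2=c$. So one of them has rank at least $q^2/c$, and the associated cone satisfies

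$$\operatorname{sxd}_{\mathbb R}(K)\ge2+q^2/c.\tag{5.8}$$

Multiplication of real numbers, complex numbers, quaternions, and octonions gives $q=c\in\{1,2,4,8\}$ and $n=3q+3$. □

REMARK 5.5. *We do not claim that $n/3+1$ is sharp for large $n$. The growth of the worst case is tied to Hurwitz's problem on compositions [16]. Let $h(n)$ be the largest $q$ admitting a composition $\mathbb R^q\times\mathbb R^q\to\mathbb R^n$, and let $\beta_n$ be the largest real degree of a homogeneous cone of dimension at most $n$. Along any chain, Proposition 2.1(ii) gives $b_t\le h(n)$, so $B\le\ell h(n)$. Summing (5.7) over all $t$ and all pairs with endpoint $t$ gives $(\ell+1)B\le2n$. Together with (5.8), these yield*

$$\beta_n\le2+\sqrt{2n\,h(n)}\qquad\text{and}\qquad\beta_{3n+3}\ge2+h(n)^2/n.$$

*Thus $\beta_n=o(n)$ if and only if $h(n)=o(n)$.*
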